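\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}

\title{Exact Convergence of SDDP for Multistage Robust Spectral Risk Optimization Takes $2^{2^{\Theta(T)}}$ Iterations in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Xu and Zheng proposed a stochastic dual dynamic programming (SDDP) method for multistage distributionally robust average randomized spectral risk minimization, and gave a finite convergence theorem for its lower and upper bounds. We determine how large the finite number of iterations can be. First, we bound its expectation by a quantity that depends only on the size of the problem and the sampling probabilities. For the lower bounds, this holds for arbitrary optimal primal and dual solutions of the subproblems, which need not be basic. For the upper bounds, it holds under lexicographic tie-breaking, and an example shows that some condition on ties is necessary. With $T$ stages of bounded size, the estimate is $2^{2^{O(T)}}$. Second, we construct problems with stages of bounded size on which, with high probability, the lower bound stays below a tiny fraction of the optimal value for $2^{2^{\Omega(T)}}$ iterations, whichever optimal solutions the solver returns. Thus SDDP is not polynomial even in the size of the deterministic equivalent. If only violated cuts are stored, the same is true for every choice of the risk preferences, including the risk neutral one.
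\end{abstract}

\section{Introduction}

A spectral risk measure (SRM) \cite{Ace02} weights the quantiles of a loss according to the risk attitude of a decision maker. Guigues and R\"omisch \cite{GR12} and Philpott et al.~\cite{PMF13} used SRMs in multistage linear programs, which they solved by the stochastic dual dynamic programming (SDDP) method of Pereira and Pinto \cite{PP91}. Building on the randomized SRM of Li et al.~\cite{LTX22}, Wu, Xu and Zheng \cite{WXZ24} allowed the preference at each stage to be random, with an ambiguous distribution. For the resulting distributionally robust multistage average randomized SRM model (DR-MARSRM), they developed a multi-cut SDDP method with deterministic upper bounds. Their main result \cite[Theorem 4.2]{WXZ24} states that, with probability one, both bounds reach the optimal value after finitely many iterations.

This result belongs to a long line of finite convergence theorems for linear problems, see e.g.~\cite{CP99,PG08,Sha11,GB19}. The usual proof takes the dual solutions to be extreme points, so that only finitely many different cuts can arise. The theorem of \cite{WXZ24} gives no estimate of the number of iterations, and its proof for the upper bounds treats the case of a unique optimal policy.

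A second line of research counts the iterations needed for an accuracy $\eps>0$. Lan \cite{Lan22}, Zhang and Sun \cite{ZS22} and Forcier and Lecl\`ere \cite{FL23} obtained bounds that are polynomial in $T$ and $1/\eps$, in fixed state dimension, when the trial points are chosen deterministically. Zhang and Sun \cite{ZS20} treated distributionally robust problems, and Lecl\`ere \cite{Lec26} recently obtained a polynomial bound for random sampling in the risk neutral case. These estimates involve Lipschitz constants and diameters and blow up as $\eps\downarrow0$. In the hard instances of \cite{ZS22}, the stage problems themselves grow as $\eps$ decreases. Neither line of research tells us how long exact convergence takes when every stage is a small linear program. In particular, they leave open whether the number of iterations is polynomial in the size of the deterministic equivalent.

In this paper we answer both questions. The main contributions are the following.

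\begin{itemize}
\item \textbf{Explicit convergence bound.} If the scenario tree has $N$ nodes, the stages have size at most $\bar n$, and each scenario of a stage has probability at least $p$, then the expected number of iterations to exact convergence is at most $p^{2-T}N2^{\bar nN}$ (Theorem~\ref{thm:upper}). Neither basic dual solutions nor a unique optimal policy is required. The upper bounds need a condition on primal ties, which cannot be omitted (Example~\ref{ex:ties}).

\item \textbf{Sharpness.} There are problems with seven scenarios and a bounded number of variables and constraints per stage on which the method needs $2^{2^{\Omega(T)}}$ iterations, even to approximate the optimal value within a factor of two (Theorem~\ref{thm:lower}). This holds for every choice of optimal primal and dual solutions. The worst case is therefore $2^{2^{\Theta(T)}}$ (Corollary~\ref{cor:sharp}), although these instances can be solved in time $2^{O(T)}$ as single linear programs.

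\item \textbf{Arbitrary preferences.} If cuts that are not violated at the trial point are discarded, the doubly exponential bound holds for every choice of preferences and ambiguity sets. This includes risk neutral multi-cut SDDP.
\end{itemize}

Several ingredients come from earlier work. The convergence proof combines the deepest-node argument of \cite{PG08,Sha11} with a count of faces, in the spirit of the two-stage count in \cite{BL88}. The hard instances are in the tradition of Klee and Minty \cite{KM72}. The use of a binary counter together with a device that delays its higher bits goes back to the lower bounds for strategy and policy iteration \cite{Fri09,Fea10}. We obtain functions with many pieces by repeated folding, as in \cite{BN01}, and compress a long chain of folds by recursive halving, as in \cite{Sav70}.

The rest of the paper is organized as follows. Section 2 recalls the model and the algorithm. Section 3 proves the convergence bound, and Section 4 constructs the hard instances. Section 5 contains closing remarks.

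Throughout, $[K]=\{1,\dots,K\}$ and $u_+=\max\{u,0\}$, and $ab$ is the scalar product of vectors $a$ and $b$. An affine function $\ell$ \emph{supports} a function $f$ at $z$ if $\ell\le f$ everywhere and $\ell(z)=f(z)$.

\section{Distributionally Preference Robust MARSRM}

\subsection{The DR-MARSRM Model}

There are $T\ge2$ stages. Stage $t$ has $K_t$ scenarios $(c_{t,j},b_{t,j},A_{t,j},E_{t,j})$ with probabilities $p_{t,j}$, where $K_1=1$. The initial state $x_0$ is given, and the feasible sets are
\[
\mathcal X_{t,j}(x)=\{x'\in\R^{n_t}_+ : A_{t,j}x'=b_{t,j}-E_{t,j}x\}.
\]
A state is \emph{reachable} if it results from $x_0$ by feasible decisions along some sequence of scenarios.

The preference parameter at stage $t$ takes values in a finite set $\mathcal S_t$. Each value $l$ determines a step-like risk spectrum, that is, a convex combination of CVaRs with weights $\beta_{t,l,k}$ and levels $\alpha_{t,k}\in[0,1)$, $k\in[J_t]$. The risk of a loss vector $v\in\R^{K_t}$ is
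\begin{equation}\label{eq:rho}
\rho_t(v)=\max_{q\in\mathcal Q_t}\sum_{l\in\mathcal S_t}\sum_{k\in[J_t]}q_l\,\beta_{t,l,k}\,\CVaR_{\alpha_{t,k}}(v),
\end{equation}
where $\mathcal Q_t=\{q\ge0:F_tq=\mu_t\}$ is a nonempty set of probability vectors. This covers the moment-based ambiguity sets of \cite{WXZ24} as well as a known preference distribution. The function $\rho_t$ is monotone and satisfies $\E[v]\le\rho_t(v)\le\max_jv_j$. By linear programming duality (cf.~\cite[Proposition 4.1]{WXZ24}), $\rho_t(v)\le r$ if and only if there are $\zeta,\eta,u$ with
\begin{equation}\label{eq:lift}
\begin{gathered}
\mu_t\zeta\le r,\qquad u_{k,j}\ge v_j-\eta_k,\qquad u_{k,j}\ge0,\\
(F_t^\top\zeta)_l\ge\sum_k\beta_{t,l,k}\Big(\eta_k+\frac1{1-\alpha_{t,k}}\sum_jp_{t,j}u_{k,j}\Big)
\end{gathered}
\end{equation}
for all $k,j,l$. This system has $e_t=1+2J_tK_t+|\mathcal S_t|$ inequalities. We set $e_{T+1}=0$.

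For a vector $U=(U_j)_{j\in[K_{t+1}]}$ of functions, define
\[
\mathcal B_{t,j}(U)(x)=\inf\{c_{t,j}x'+\rho_{t+1}(U(x')) : x'\in\mathcal X_{t,j}(x)\}.
\]
The risk term is absent for $t=T$, and it is $+\infty$ if a component of $U(x')$ is $+\infty$. The DR-MARSRM problem is the recursion
\begin{equation}\label{eq:DP}
V_{t,j}=\mathcal B_{t,j}(V_{t+1}),\qquad v^*=V_{1,1}(x_0).
\end{equation}

\begin{assumption}\label{ass}
(a) The scenarios are stagewise independent, and $p_{t,j}\ge p>0$.
(b) The set $\mathcal X_{t,j}(x)$ is nonempty and compact for every reachable $x$.
(c) For $t\ge2$ we are given affine initial cuts $\ell^0_{t,j}$ with $\ell^0_{t,j}\le V_{t,j}$ at reachable states, and constants $L_t$ such that $V_{t,j}$ is $L_t$-Lipschitz in the $1$-norm on the convex hull of the reachable states.
\end{assumption}

\subsection{SDDP for Solving DR-MARSRM}

For each $t\ge2$ and $j\in[K_t]$, the method keeps two approximations of $V_{t,j}$. The lower approximation $\ul V_{t,j}$ is the maximum of the stored cuts, and initially equals $\ell^0_{t,j}$. The upper approximation is initially $+\infty$, and is built from stored pairs $(x^l,v^l)$ by
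\[
\bar V_{t,j}(x)=\min\Big\{\sum_l\lambda_lv^l+L_t\Big\|x-\sum_l\lambda_lx^l\Big\|_1 : \lambda\ge0,\ \sum_l\lambda_l=1\Big\}.
\]
The following procedure combines Algorithms 3 and 4 of \cite{WXZ24}.

\medskip
\noindent\textbf{Algorithm 1} (iteration $i=1,2,\dots$).
\begin{enumerate}
\item \emph{Forward pass.} Let $\hat x_0=x_0$. For $t=1,\dots,T$, draw $j$ with probability $p_{t,j}$, independently of the past, and let $\hat x_t$ attain the minimum in $\mathcal B_{t,j}(\ul V_{t+1})(\hat x_{t-1})$.
\item \emph{Backward pass.} For $t=T,\dots,2$ and every $j\in[K_t]$, use an optimal dual solution to obtain a cut that supports $\mathcal B_{t,j}(\ul V_{t+1})$ at $\hat x_{t-1}$, and store it in $\ul V_{t,j}$. Store the pair $(\hat x_{t-1},\mathcal B_{t,j}(\bar V_{t+1})(\hat x_{t-1}))$ in $\bar V_{t,j}$.
\item \emph{Bounds.} Set $\ul v^i=\mathcal B_{1,1}(\ul V_2)(x_0)$ and $\bar v^i=\mathcal B_{1,1}(\bar V_2)(x_0)$.
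\end{enumerate}

The values $\ul v^0$ and $\bar v^0=+\infty$ refer to the initial approximations. Monotonicity of $\mathcal B_{t,j}$, convexity of $V_{t,j}$ and Assumption~\ref{ass}(c) give, by induction, $\ul V_{t,j}\le V_{t,j}\le\bar V_{t,j}$ at reachable states. Hence $\ul v^i\le v^*\le\bar v^i$, and both sequences are monotone. Our results remain true if the values of old pairs are recomputed in later iterations.

We also consider the variant with \emph{screening}, in which a cut is stored only if it raises $\ul V_{t,j}$ at $\hat x_{t-1}$. A \emph{solver} is any measurable rule that selects the optimal primal and dual solutions. It may depend on everything that has happened so far.

\section{Convergence of Algorithm 1}

Let $N$ be the number of nodes of the scenario tree and let $\bar n=2+\max_t(n_t+e_{t+1})$. With arbitrary dual solutions the algorithm may generate infinitely many different cuts. We therefore count faces of the true cost-to-go functions. Since the initial cuts need only be valid at reachable states, we work with the functions
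\[
U_{t,j}=\max\{\ell^0_{t,j},\mathcal B_{t,j}(U_{t+1})\},\qquad t=T,\dots,2.
\]

\begin{lemma}\label{lem:faces}
We have $U_{t,j}=V_{t,j}$ at reachable states, and $\ul V_{t,j}\le U_{t,j}$ everywhere throughout the algorithm. The epigraph of $U_{t,j}$ is a polyhedron with at most $2^{\bar nN}$ nonempty faces.
\end{lemma}

\begin{proof}
The first claim follows from Assumption~\ref{ass}(c) by backward induction. The second holds initially. It is preserved because a new cut lies below $\mathcal B_{t,j}(\ul V_{t+1})\le\mathcal B_{t,j}(U_{t+1})$.

Unrolling the recursion and using \eqref{eq:lift}, we see that the epigraph is the projection of a polyhedron. A node of stage $t'$ contributes at most $n_{t'}+e_{t'+1}+2$ inequalities to this polyhedron, which therefore has at most $2^{\bar nN}$ nonempty faces. The preimages of distinct faces of the projection are distinct faces.
\end{proof}

At the start of an iteration, the solver determines for every node $\nu$ the decision $x_\nu$ that the forward pass would take if it reached $\nu$. We call these decisions the \emph{policy} of the iteration. Let
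\[
\ul\tau=\min\{i\ge0:\ul v^i=v^*\},\qquad \tau=\min\{i\ge0:\ul v^i=\bar v^i\}.
\]

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $H=p^{2-T}N2^{\bar nN}$. The following assertions hold with or without screening.
\begin{enumerate}
\item[(i)] For every solver, $\E[\ul\tau]\le H$. Moreover, the expected total number of iterations whose policy fails to be optimal at some node is at most $H$.
\item[(ii)] Suppose that the forward pass selects the lexicographically smallest optimal decision, or that only one policy is optimal at every node. Then $\E[\tau]\le H$, for any choice of dual solutions.
\end{enumerate}
In each case, the probability that the stopping time exceeds $l\lceil2H\rceil$ is at most $2^{-l}$ for $l=1,2,\dots$.
\end{theorem}

\begin{proof}
Part (i). Fix an iteration and condition on the past. Call a node $\nu$ of stage $t<T$ \emph{exact} if $\ul V_{t+1}(x_\nu)=V_{t+1}(x_\nu)$. All nodes of stage $T$ are called exact. At an exact node, $x_\nu$ minimizes a minorant of the true objective, and the two objectives agree at $x_\nu$. Hence $x_\nu$ is optimal for the true subproblem, and the two subproblems have the same value. Call the iteration exact if all nodes are exact. Its policy is then optimal at every node, and the lower bound at its start is $v^*$.

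Call a face of the epigraph of $U_{t,j}$ \emph{covered} if it lies in the graph of a cut stored in $\ul V_{t,j}$. Suppose that the iteration is not exact. Let $\nu$ be an inexact node of the largest possible stage $t$, and choose $j$ with $\ul V_{t+1,j}(x_\nu)<V_{t+1,j}(x_\nu)$. Let $\mathcal F$ be the face of the epigraph of $U_{t+1,j}$ that has $(x_\nu,V_{t+1,j}(x_\nu))$ in its relative interior. This face is not covered.

With probability at least $p^{T-2}$, the forward pass reaches $\nu$. The $j$th child of $\nu$ is exact, so its subproblem has value $V_{t+1,j}(x_\nu)$, and further valid cuts do not change this value. The backward pass thus stores a cut that supports $U_{t+1,j}$ at $x_\nu$. A supporting hyperplane that meets the relative interior of a face contains the face. Hence $\mathcal F$ becomes covered.

By Lemma~\ref{lem:faces}, at most $(N-1)2^{\bar nN}$ faces can ever become covered. The expected number of inexact iterations is therefore at most $H$. All iterations $i\le\ul\tau$ are inexact, which proves (i).

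Part (ii). At an exact node, every solution of the true subproblem also solves the approximate one, and $x_\nu$ solves both. Under the lexicographic rule, $x_\nu$ is therefore the lexicographically smallest solution of the true subproblem. By induction along the tree, all exact iterations have the same policy $(x^*_\nu)$. This is also true if the optimal policy is unique.

Call a node $\nu$ of stage $t<T$ \emph{settled} if $\bar V_{t+1}(x^*_\nu)=V_{t+1}(x^*_\nu)$, and call all nodes of stage $T$ settled. Settled nodes remain settled. At a settled node, the subproblem with upper approximations has the true value, as we see by inserting $x^*_\nu$. Consider an exact iteration $i\le\tau$. Then $\ul v^{i-1}=v^*<\bar v^{i-1}$, so the root is not settled. Choose an unsettled node $\nu$ whose children are all settled. If the forward pass reaches $\nu$, the backward pass stores the true values at $x^*_\nu$, and $\nu$ becomes settled.

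Thus every iteration $i\le\tau$ covers a new face or settles a new node with conditional probability at least $p^{T-2}$. This can happen at most $(N-1)2^{\bar nN}+N\le N2^{\bar nN}$ times, so $\E[\tau]\le H$.

In both parts, the same argument bounds the expected remaining time by $H$, conditionally on any past. The tail estimate follows by applying Markov's inequality $l$ times.
\end{proof}

The next example shows that the additional hypothesis in (ii) cannot be dropped. Thus the reduction to a unique optimal policy in the proof of \cite[Theorem 4.2]{WXZ24} requires some condition on the solver.

\begin{example}\label{ex:ties}
Let $T=4$, $\rho_t=\E$ and $L_t=1$, and let all costs and initial cuts be zero. The first stage chooses $x_1\in[0,1]^2$, and the second sets $x_2=x_1$. The third has two equiprobable scenarios $j\in[2]$ and sets $x_3=(x_2,j)$. The fourth is trivial. Then $v^*=0$, and the solver may return $u^i=(1/i,1/i^2)$ as the first decision in iteration $i$. No $u^i$ lies in the convex hull of the others.

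The function $\bar V_{4,1}$ is the distance to the convex hull of the visited points $x_3$. If $j$ is the scenario not drawn in iteration $i$, it follows that the value stored for $u^i$ in $\bar V_{3,j}$ is always positive. Hence $\bar V_{3,j}(u^i)>0$. Every value stored in $\bar V_{2,1}$ is then positive, and $\bar v^i>v^*$ for all $i$.
\end{example}

\section{Worst-case Number of Iterations}

We now show that the double exponential in Theorem~\ref{thm:upper} is unavoidable. Every stage after the first will have seven equiprobable scenarios. We treat two cases at once:
\begin{itemize}
\item[(A)] $\rho_t=\CVaR_{6/7}$, which is the maximum over the scenarios, and Algorithm 1 is run with or without screening;
\item[(B)] each $\rho_t$ is an arbitrary function of the form \eqref{eq:rho}, and Algorithm 1 is run with screening.
\end{itemize}

The plan is as follows. The first stage seeks the smallest $x\ge0$ at which a sum of $n$ convex functions $S_j(x)$ is at most $Bx$. If their pieces are revealed in the order in which the bits of a binary counter are set, then $x$ passes through exponentially many values. To enforce this order, each $S_j$ is hidden behind a steep function on which the cutting-plane method makes slow progress. This function acts as a timer. It restarts whenever the counter advances, and it uncovers the lower bits first. While the timer runs, other sample paths generate the cuts needed at the next value of $x$. All of this fits into $O(\log n)$ stages.

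The notation of this section is local. We fix $n=2^r$ with $r\ge2$, and call a quantity \emph{moderate} if its absolute value is at most $2^{n^C}$ for an absolute constant $C$. Multiplying by a moderate number and raising to a fixed power preserves this property, even when it is done $O(r)$ times.

\subsection{Networks of Convex Functions}

\begin{definition}
A \emph{network} has one \emph{slot}, the root, at level $1$ and seven slots at each level $2,\dots,T$. Each slot carries a function of a vector $z$ of bounded dimension,
\begin{equation}\label{eq:gate}
f(z)=\min_{w=(y,\alpha)\ge0}\{\phi(z,w): f_i(z_i(z,w))\le\alpha_i\ \text{ for } i\in I\}.
\end{equation}
Here $I$ is an ordered set of slots of the next level, which are said to be \emph{called}, $y$ is a scalar, and $\alpha_i$ is the \emph{budget} of call $i$. The function $\phi$ is the maximum of a bounded number of affine functions and is nonnegative for $w\ge0$. The map $z_i$ is affine and depends on $\alpha$ only through the budgets of earlier calls. Every level $t\ge2$ contains a \emph{zero slot}, which has $\phi=0$ and $I=\emptyset$ and is never called.
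\end{definition}

All these functions are finite, nonnegative, convex and piecewise linear. A \emph{model} $\ul f$ of a slot is the maximum of $0$ and finitely many affine minorants of $f$. Different slots have separate models, even if they carry the same function. We write $\hat f$ for the value of \eqref{eq:gate} with $\ul f_i$ in place of $f_i$. A call with argument $z$ is \emph{tight} if its budget equals $\ul f(z)$. The next lemma turns a network into a multistage problem.

\begin{lemma}\label{lem:compile}
Consider a network with $T=O(r)$ whose coefficients are rationals of $n^{O(1)}$ bits. Suppose that, for all models and all $z$, the minimum defining $\hat f(z)$ is attained at some $w$ with $\|w\|/(1+\|z\|)$ moderate. In each of the cases (A) and (B) there is a problem \eqref{eq:DP} satisfying Assumption~\ref{ass}, with a bounded number of variables and constraints per stage, constant initial cuts and coefficients of $n^{O(1)}$ bits, such that $v^*$ is the value $f$ of the root. Every run of Algorithm 1 on this problem determines nondecreasing models, initially zero, for which the lower bound is the value $\hat f$ of the root and the following hold.
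\begin{enumerate}
\item[(R1)] The forward pass visits one slot of each level, drawn uniformly and independently. The visited slot receives an argument $z$ and a budget $\alpha_0$, with $\alpha_0=0$ at the root. It chooses $w\ge0$, passes $z_i(z,w)$ and $\alpha_i$ to each called slot $i$, and passes the argument $0$ to the other slots. If $\alpha_0\le\hat f(z)$, then $w$ attains the minimum defining $\hat f(z)$.
\item[(R2)] The backward pass treats the levels in decreasing order. It adds to each model $\ul f$ at most one affine function, which supports $\hat f$ at the argument $z$ passed to that slot. If the call was tight, then $\ul f(z)=\hat f(z)$ afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\ge0$, let $\eta(z,w)=\max_{i\in I}(\ul f_i(z_i(z,w))-\alpha_i)_+$. A global Lipschitz constant of $f_i$ is also one for its affine minorants, and hence for $\ul f_i$. If these constants are moderate, we can make $w$ feasible by raising the budgets one after another, each by at most a moderate multiple of $\eta$. This gives
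\begin{equation}\label{eq:penalty}
\phi(z,w)\ge\hat f(z)-L\,\eta(z,w)
\end{equation}
with $L$ moderate. It also shows that $f$ has a moderate Lipschitz constant. By induction over the levels, \eqref{eq:penalty} holds for all slots and all models with one moderate integer $L\ge1$.

The scenarios of stage $t$ are the slots of level $t$. The decision of stage $t-1$ contains a pair $(z,\alpha_0)$ for each of these slots, and each scenario reads only its own pair. It chooses $w$ with components in $[0,\varrho_t]$. It outputs $(z_i(z,w),\alpha_i)$ for $i\in I$ and $(0,\lceil f_i(0)\rceil)$ for $i\notin I$, and it pays
\[
M_t\,\Gamma(\phi(z,w)-\alpha_0),\qquad M_t=(8L)^{t-1}.
\]
Here $\Gamma(u)=u$ in case (A) and $\Gamma(u)=u_+$ in case (B). We choose moderate $\varrho_1,\varrho_2,\dots$ successively, so that the box contains a minimizer for $\hat f(z)$ whenever the incoming pair is within distance $1$ of a reachable one. We add a bounded epigraph variable for the cost, shift the variables and add slacks, using moderate bounds that exclude no choice of $w$ for such pairs. This gives the standard form and Assumption~\ref{ass}(b). The initial cuts are $0$ in case (B). In case (A) they are $0$ for the zero slots, and $-M_t$ times an upper bound on the reachable budgets for the other slots.

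Suppose inductively that every later cut of a slot of level $t+1$ has the form $M_{t+1}(\ell(z)-\alpha_0)$ with $\ell\le f$. Let $\ul f$ be the maximum of $0$ and these functions $\ell$. Since budgets are nonnegative, the positive part of the lower approximation is $M_{t+1}(\ul f(z)-\alpha_0)_+$. The risk term at stage $t$ therefore lies between $M_{t+1}\eta/7$ and $M_{t+1}\eta$. In case (A) this uses the zero slot, and in case (B) it uses $\E\le\rho_{t+1}\le\max$ and the initial cuts. By \eqref{eq:penalty}, the objective at stage $t$ is at least
\[
M_t\,\Gamma(\hat f(z)-\alpha_0)+LM_t\,\eta/7 .
\]
Hence the subproblem has value $M_t\Gamma(\hat f(z)-\alpha_0)$ near every reachable pair, and its solutions have $\eta=0$. If $\alpha_0\le\hat f(z)$, they also have $\phi=\hat f(z)$. This proves (R1).

In case (A), every supporting cut of this value function is $M_t(\ell(z)-\alpha_0)$, where $\ell$ supports $\hat f$. In case (B), a stored cut is positive at the trial point because of screening, so it has the same form. If the call is tight and $\hat f(z)>\ul f(z)$, the cut is violated and is stored. This proves (R2) and continues the induction. Finally, the same computation with $\ul f_i=f_i$ shows that the true cost-to-go functions are $M_t\Gamma(f(z)-\alpha_0)$ at reachable states. This gives the value $v^*$ and Assumption~\ref{ass}(c).
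\end{proof}

By (R2), $\ul f\le\hat f$ at all times. Consequently, a slot that is called tightly and then visited chooses a minimizer.

\subsection{Piecewise Linear Functions Generated by Doubling}

Let $\Theta=2^{n+2}$, and let $\lambda\in[\frac14,\frac12)$ be a parameter to be fixed later. For $z=(u,a,b)$, put
\[
h_i=a\Theta^{-i}+b2^{-i},\qquad \pi_0=u,\qquad \pi_{i+1}=|\pi_i-h_i|.
\]
For a power of two $d$, define
\[
\Psi_d(s)=\sum_{i=0}^{d-1}2^i(s-i)_+,\qquad
P^\pm_d(z)=\sum_{i=1}^d\lambda^{i-1}\pi_i\pm2\lambda^d\pi_d .
\]
The functions $\Psi_1(s)=s_+$ and $P_1^\pm(z)=(1\pm2\lambda)|u-a-b|$ need no calls. The identity $\Psi_{2d}(s)=\Psi_d(s)+2^d\Psi_d(s-d)$ defines $\Psi_{2d}$ by two calls. Moreover,
\begin{equation}\label{eq:double}
\begin{aligned}
P^\pm_{2d}(z)=\min_{\alpha\ge0}\ \ &\tfrac12(\alpha_1+\alpha_2)+\lambda^d\alpha_3\\
\text{s.t.}\ \ &P_d^+(z)\le\alpha_1,\quad P_d^-(z)\le\alpha_2,\quad
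P^\pm_d\Big(\frac{\alpha_1-\alpha_2}{4\lambda^d},\,a\Theta^{-d},\,b2^{-d}\Big)\le\alpha_3 .
\end{aligned}
\end{equation}
To see this, note that the Lipschitz constant of $P^\pm_d$ in $u$ is at most $(1-\lambda^d)/(1-\lambda)+2\lambda^d<2$. Lowering $\alpha_1$ or $\alpha_2$ therefore saves more than it can cost in $\alpha_3$. So all three constraints are equalities at the minimum, and the first argument of the third call is $\pi_d$. The same reasoning applies to models. Thus, in both families, every minimizer for $\hat f(z)$ makes all its calls tight. Each level needs at most four slots for the functions $P^\pm_d$ and two for $\Psi_d$.

A \emph{cell} of $\Psi_d$ is an interval $(i,i+1)$ with $i\in\Z$. A \emph{cell} of $P_d^\pm$ is a nonempty set obtained by prescribing a strict sign for each $\pi_i-h_i$, $0\le i<d$. Cells are open and convex, and the function is affine on each of them.

Consider a slot carrying $\Psi_d$ or $P^\pm_d$, and one of its cells. A \emph{sweep} is an interval of iterations with the following property. For every sequence of slots of the next $\log_2d$ levels, it contains an iteration in which the slot is called tightly with an argument in the cell, the slot is visited, and the path continues along that sequence.

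\begin{lemma}\label{lem:learn}
After $3^{\log_2d}$ successive sweeps, the model of the slot equals its function on the cell.
\end{lemma}

\begin{proof}
If $\hat f=f$ on the cell, one tight call suffices by (R2), because an affine minorant that touches $f$ at a point of the cell agrees with $f$ on the whole cell. This settles $d=1$.

Consider $P^\pm_{2d}$, and let $e=\log_2d$. The arguments of the first two calls in \eqref{eq:double} lie in a fixed cell, and every sweep is also a sweep for these two slots. By induction, their models are exact on that cell after $3^e$ sweeps. From then on, the third call has the argument $(\pi_d,a\Theta^{-d},b2^{-d})$, which also lies in a fixed cell. After $3^e$ further sweeps we have $\hat f=f$ on the given cell. One more sweep completes the argument, and $2\cdot3^e+1\le3^{e+1}$. For $\Psi_{2d}$, both arguments lie in fixed cells from the start.
\end{proof}

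\subsection{A Binary Counter}

Set
\[
m=2n,\qquad B=2^{n+1}+\tfrac12,\qquad \Delta=8n^2,\qquad D=2n\Delta,\qquad X=[-1,\Theta^n].
\]
For an integer $k=\sum_{i\ge0}k_i2^i$ with binary digits $k_i$, let $j(k)$ be the position of its lowest zero digit, and let
\[
\omega_k=\sum_ik_i\Theta^i,\qquad I_k=[\omega_k-\tfrac18,\omega_k+\tfrac18].
\]
Then $\omega_{k+1}-\omega_k=\gamma_{j(k)}$, where $\gamma_j=\Theta^j-\sum_{i<j}\Theta^i$. The numbers $\gamma_j$ are odd and satisfy $\gamma_{j+1}=\Theta\gamma_j-1\ge B\gamma_j$. Define
\[
\kappa_k=\omega_k-(B-k-1)\gamma_{j(k)}\in\Z+\tfrac12 .
\]
For $0\le j<n$, let $\mathcal K_j=\{0\le l<2^{j+m}:j(l)=j\}$ and
\[
S_j(x)=\sum_{l\in\mathcal K_j}(x-\kappa_l)_+,\qquad
\Lambda_j^k(x)=\sum_{l\in\mathcal K_j,\ l<k}(x-\kappa_l),\qquad
S_j^k=\max_{0\le k'\le k}\Lambda_j^{k'}.
\]
The function $S^k_j$ is the part of $S_j$ that will be known when the counter shows $k$. Note that $S_j^0=0$, and that $\Lambda_j^{k+1}=\Lambda_j^k$ unless $j=j(k)$.

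\begin{lemma}\label{lem:counter}
Let $0\le k\le2^{n-1}$. Then the following hold.
\begin{enumerate}
\item[(a)] $\sum_{j<n}\Lambda^k_j(x)-Bx=(B-k)(\omega_k-x)$.
\item[(b)] If $j\le j(k)$, then $S_j=\Lambda_j^{k+1}$ on $I_k$.
\item[(c)] If $k\ge1$, then $S^k_j=\Lambda_j^k$ on $[\omega_{k-1}-\frac12,\infty)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for $k=0$. It follows by induction from
\[
(B-k)(\omega_k-x)+x-\kappa_k=(B-k-1)(\omega_{k+1}-x).
\]
For $l\le k$ we have $\kappa_l\le\omega_l-\frac12$. This proves (c), and shows that $\kappa_l$ lies to the left of $I_k$.

For (b), it remains to consider $l\in\mathcal K_j$ with $l>k$. Both $k$ and $l$ end in $j$ ones, so $k\le l-2^j$. The integer $l-2^j$ ends in at least $j+1$ ones. Hence $\omega_l\ge\omega_{l-2^j+1}\ge\omega_k+\gamma_{j+1}$, and $\kappa_l>\omega_l-B\gamma_j\ge\omega_k$. Since $\kappa_l\in\Z+\frac12$, it lies to the right of $I_k$.
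\end{proof}

To restart the timer we use the function
\[
g(x)=16D\sum_{0\le l<2^{m-1}}(x-\omega_l+\tfrac14)_+ .
\]
Let $g_k$ be its affine piece on $I_k$. For $k'<k\le2^{n-1}$, we have $g_k\ge2D$ and $g_k-g_{k'}\ge2D$ on $I_k$. The first inequality also holds for $k=0$.

Next we express $S_j$ and $g$ through $P_m^+$. Let $a,b\ge0$, so that $h_i\ge\sum_{l>i}h_l$. Let $\mathcal A_i$ be the average of $|\pi_i\pm h_i\pm\dots\pm h_{m-1}|$ over all choices of signs. Splitting according to the first sign gives $\mathcal A_i=\frac12(\pi_i+h_i)+\frac12\mathcal A_{i+1}$ for $1\le i<m$, and $\mathcal A_m=\pi_m$. Using $s_+=(|s|+s)/2$, we obtain, for the limiting value $\lambda=\frac12$,
\begin{equation}\label{eq:cantor}
\sum_{\beta\in\{0,1\}^{m-1}}\Big(x-c-2\sum_{i=1}^{m-1}\beta_ih_i\Big)_+
=2^{m-2}\Big(\tfrac12P_m^+(u,a,b)+u-h_0+\sum_{i=1}^{m-1}2^{-i}h_i\Big),
\end{equation}
where $u=x-c+h_0-\sum_{i=1}^{m-1}h_i$. The left-hand side equals $S_j(x)$ and $g(x)/(16D)$, respectively, for
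\begin{equation}\label{eq:param}
(a,b,c)=\big(\tfrac12\Theta^{j+m},\,2^{j+m-1}\gamma_j,\,\kappa_{2^j-1}\big)
\quad\text{and}\quad
(a,b,c)=\big(\tfrac12\Theta^{m-1},\,0,\,-\tfrac14\big).
\end{equation}
We denote the corresponding arguments $(u,a,b)$ by $z^S_j(x)$ and $z^g(x)$. Let $x$ be an integer. In the first case $u\in\Z+\frac12$ and $h_i\in\Z$, and in the second case $u\in\frac14+\frac12\Z$ and $h_i\in\frac12\Z$, for $0\le i<m$. In both cases $|\pi_i-h_i|\ge\frac14$. Thus each of $z_j^S$ and $z^g$ maps any interval of radius $\frac18$ around an integer into a single cell of $P^+_m$.

Let $\tilde S_j$ and $\tilde g$ be the convex functions obtained by using $\lambda<\frac12$ on the right-hand side of \eqref{eq:cantor}. Let $\tilde S_{j,k}$ and $\tilde g_k$ be their affine pieces on $I_k$. A piece arises by replacing each $\pi_i$ with an affine function of $x$ that is independent of $\lambda$ and moderate on $X$. Consequently, for any $\eps\in(0,1)$ with $1/\eps$ moderate, we can choose $\lambda$ with $n^{O(1)}$ bits so that
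\begin{equation}\label{eq:close}
\text{$\tilde S_j$, $\tilde g$ and their pieces are within $\eps$ of $S_j$, $g$ and their pieces on $X$.}
\end{equation}
The function $S_j$ has $2^{m-1}$ terms, and its smallest breakpoint $\kappa_{2^j-1}$ lies in $[-\Theta^n,-3]$. Hence $2\le S_j\le2^{n^2+4n}$ on $X$. It follows that
\begin{equation}\label{eq:sizes}
1\le\tilde S_j\le\bar S:=2^{\Delta-3}\ \text{ on }X,\qquad
\tilde g_k\ge D\ \text{ and }\ \tilde g_k-\tilde g_{k'}\ge D\ \text{ on }I_k\quad(k'<k).
\end{equation}

\subsection{Construction of the Instance}

Write $\Psi=\Psi_D$, and let $\psi_i(s)=\sum_{l\le i}2^l(s-l)$ be its piece on $[i,i+1]$, for $0\le i<D$. This piece has slope $2^{i+1}-1$, and $\Psi(i)=2^{i+1}-i-2$. For $0\le j<n$, put
\[
d_j=(n-j)\Delta,\qquad \mu_j=d_j+\tfrac12,\qquad \theta_j=\Psi(\mu_j)=3\cdot2^{d_j}-d_j-\tfrac52 .
\]
We encode the \emph{address} $j$ by the vector $\mathbf a_j=(j,2^j,\Theta^j,(2\Theta)^j,2^{-\Delta j})$. The numbers $\mu_j$ and $\theta_j$ and the parameters in \eqref{eq:param} are affine functions of $\mathbf a_j$, with coefficients independent of $j$. A subscript $j$ in the definitions below refers to these affine functions, so that the definitions make sense for arbitrary real arguments.

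The upper levels of the network have arguments $z=(x,\chi,\gamma,\iota,\mathbf a_j)$. The root solves
\begin{equation}\label{eq:root}
\min_{x,\alpha\ge0}\{x+(\alpha-Bx)_+ : G_0(x,1,\gamma_0,0,\mathbf a_0)\le\alpha\}.
\end{equation}
Below it is a binary tree of sums,
\[
G_e(z)=G_{e+1}(z)+G_{e+1}(\Phi_e(z)),\qquad 0\le e<R,
\]
where the two calls use two slots of level $e+3$. Here $R=R_0+R_1$ with $R_0=2r+1+\log_2D$, and $R_1$ is fixed below. The affine maps $\Phi_e$ are as follows.
\begin{itemize}
\item The first $r$ maps send $\mathbf a_j$ to $\mathbf a_{j+2^i}$, for $i=0,\dots,r-1$.
\item All remaining maps set $\chi=0$. In addition, the first $r$ of them send $\gamma=\gamma_{j'}$ to $\gamma_{j'+2^i}$, for $i=0,\dots,r-1$. The next one sets $\gamma=0$, and the next $\log_2D$ add $1,2,4,\dots,D/2$ to $\iota$. The last $R_1$ maps change nothing else.
\end{itemize}
Thus every combination of $0\le j<n$, $\gamma\in\{0,\gamma_0,\dots,\gamma_{n-1}\}$ and $\iota\in\{0,\dots,D-1\}$ occurs at some leaf. For each address $j$, exactly one leaf has $\chi=1$. We call these leaves \emph{active}. The function at the leaves is
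\begin{equation}\label{eq:leaf}
G_R(z)=\min_{y\ge0}\{\eps y+W(z,y)+\eps Z(z)\},
\end{equation}
which calls the two functions
\begin{align}
W(z,y)&=\max\big\{0,\ \ \Omega(\chi)-\theta_j+\tilde S_j(x)+\Psi(\mu_j),\ \ \Omega(\chi)-\theta_j+\Psi(\tilde g(x)-y)\big\},\label{eq:W}\\
Z(z)&=P_m^+(z^S_j(x+\gamma))+P^+_m(z^g(x+\gamma))+\Psi(\iota+\tfrac12)+\Psi(\iota+\tfrac12).\notag
\end{align}
Here $\Omega(\chi)=\Omega_0\max\{\chi-1,-\frac12\}$. The moderate constant $\Omega_0$ is so large that $W=0$ at every address whenever $\chi=0$, $x\in X$ and $y\ge0$.

Both $W$ and $Z$ call the same four slots, which we call the \emph{shared slots}. Two of them carry $P^+_m$ and serve $\tilde S_j$ and $\tilde g$. The other two carry $\Psi$. Since $\Psi$ and its models are nondecreasing, replacing each called value by a budget puts these definitions in the form \eqref{eq:gate}, and tight budgets are optimal. The remaining levels contain the doubling recursions, and all unused slots are zero slots. The number of levels below the leaves is $q=2+\log_2D$, and $T=R+2+q$.

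It remains to fix the constants. Let $Q=2^{R_0}7^q$, and take any $R_1=O(r)$ with
\begin{equation}\label{eq:R1}
2^{R_1}\ge2n\,3^qQ^2 .
\end{equation}
Then $T=O(r)$. Let $C_0$ be a moderate integer with $C_0\ge2^R(1+\max|\tilde g|+\max Z)$, where the maxima are over $x\in X$, all leaves and all $\lambda\in[\frac14,\frac12]$. Put
\[
C_1=20\Theta^n,\qquad \eps=\frac1{32C_0C_1^{R+1}},\qquad \delta_e=C_1^{e+1}C_0\eps\quad(-1\le e\le R),
\]
so that $\delta_R=\frac1{32}$. Choose $\lambda$ according to \eqref{eq:close}. All coefficients now have $n^{O(1)}$ bits. For any models, an optimal $y$ in \eqref{eq:leaf} is at most $W(z,0)/\eps$, and an optimal $x$ in \eqref{eq:root} is at most the true objective value at $x=0$. Every slot has a minimizer with tight budgets. Hence Lemma~\ref{lem:compile} applies.

We next describe the sample paths that we need. An iteration is \emph{complete} if its path follows the calls of the binary tree from the root to a leaf. It is \emph{active} if that leaf is active. The \emph{type} of a complete iteration consists of its first $R_0$ branchings and the $q$ slots that it visits below the leaf, so there are $Q$ types. A \emph{round} is an interval of iterations in which every type occurs. A \emph{training period} consists of $3^q$ successive rounds.

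\begin{lemma}\label{lem:event}
With probability at least $1-1/n$, the sampled scenarios have both of the following properties.
\begin{enumerate}
\item[(E1)] A training period is completed before the first active iteration.
\item[(E2)] Among the first $2^n$ iterations, any $\Delta$ consecutive active iterations include every address and enclose a training period.
\end{enumerate}
\end{lemma}

\begin{proof}
The paths of the complete iterations are independent and identically distributed. Their types are uniform, and each is active with probability at most $2^{-R_1}$. A training period needs at most $3^qQ^2$ complete iterations in expectation. By Wald's identity and \eqref{eq:R1}, the expected number of active iterations among them is at most $1/(2n)$. Hence (E1) fails with probability at most $1/(2n)$. Likewise, the gaps between consecutive active iterations contain a training period independently, each with probability at least $\frac12$.

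Divide the active iterations into blocks of $\Delta/2=4n^2$. Their addresses are independent and uniform. So a block misses an address or encloses no training period with probability at most $ne^{-4n}+2^{1-4n^2}$. The sum of these probabilities over the first $2^n$ blocks is less than $1/(2n)$. Any $\Delta$ consecutive active iterations contain a block, which gives (E2).
\end{proof}

\subsection{Evolution of the Lower Approximations}

Let $\ul W_j(x,y)$ be the model of $W$ at the active leaf with address $j$. For a vertex $\nu$ of the binary tree, let $\ul G_\nu(x)$ be the model of its slot, evaluated at the argument that $\nu$ receives when the root chooses $x$. Let $\Lambda^k_\nu$ and $S^k_\nu$ be the sums of $\Lambda_j^k$ and $S_j^k$ over the active leaves in the subtree of $\nu$. Leaves have height $0$.

\begin{definition}
Let $k\le2^{n-1}$ and $0\le i\le D$. The models are \emph{in state $(k,i)$} if the following hold.
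\begin{enumerate}
\item[(I1)] There is a set $\mathcal J$ of pairs $(k',i')$ with $k'\le k$ and $0\le i'<D$, which contains $(k,i')$ exactly when $i\le i'<D$, such that for all $j$, $x\in X$ and $y\ge0$,
\[
\ul W_j(x,y)=\max\Big\{\sigma_j(x),\ \max_{(k',i')\in\mathcal J}\psi_{i'}(\tilde g_{k'}(x)-y)-\theta_j\Big\}.
\]
Here $\sigma_j$ is the maximum of $0$ and some pieces of $\tilde S_j$, and $|\sigma_j-S^k_j|\le\eps$ on $X$.
\item[(I2)] For every vertex $\nu$ of height $e$, we have $\ul G_\nu\ge\Lambda_\nu^k-\delta_e$ on $X$.
\end{enumerate}
The models are \emph{prepared for $k$} if both shared models of $\Psi$ equal $\Psi$, and the two shared models of $P_m^+$ are exact on the cells containing $z^S_j(I_k)$, for all $j$, and $z^g(I_k)$, respectively.
\end{definition}

Thus $k$ is the counter and $i$ is the timer. We call the functions indexed by $\mathcal J$ \emph{timer cuts}. Initially the models are in state $(0,D)$. The next lemma locates the first-stage decision.

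\begin{lemma}\label{lem:root}
Property (I1) implies that, for every vertex $\nu$,
\begin{equation}\label{eq:above}
\ul G_\nu\le S^k_\nu+\delta_{-1}\quad\text{on }X.
\end{equation}
In state $(k,i)$, the lower bound is at most $\omega_k+\frac1{32}$, and the root chooses $x$ in the interior of $I_k$. In a complete iteration, all calls made by the root and by the visited vertices of the tree are tight, and the leaf chooses a minimizer.
\end{lemma}

\begin{proof}
At an active leaf, all timer cuts are negative for $y=\max_X|\tilde g|$. At any other leaf, $W=0$ for $y=0$. Insert these values in \eqref{eq:leaf}, use $\ul f\le\hat f$ along the tree, and sum over at most $2^R$ leaves. This gives \eqref{eq:above}.

The root minimizes a convex function of $x\ge0$. By \eqref{eq:above}, (I2) and Lemma~\ref{lem:counter}(a),(c), for $|x-\omega_k|\le\frac12$ this function is within $\frac1{32}$ of
\[
x+(B-k)(\omega_k-x)_+ .
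\]
The latter is at least $\omega_k+|x-\omega_k|$, and equals $\omega_k$ at $x=\omega_k$. This gives the claims about the lower bound and about $x$.

Suppose that the budget $\alpha$ in \eqref{eq:root} exceeds the model value. Then we can lower the cost, by decreasing $x$ and $\alpha$ in the ratio $1:B$ if $x>0$, and by decreasing $\alpha$ alone if $x=0$. So the call of the root is tight. In the tree and in \eqref{eq:leaf}, every budget has a positive cost and enters no argument. The last claim follows from (R1) by induction along the path.
\end{proof}

We can now describe the effect of one iteration.

\begin{lemma}\label{lem:step}
Let the models be in state $(k,i)$ with $k<2^{n-1}$. An iteration that is not active preserves this state. If the models are prepared for $k$, then an active iteration with address $j$ leads to
\begin{enumerate}
\item[(a)] state $(k,i-1)$, if $i>d_j$;
\item[(b)] state $(k,i)$, if $i\le d_j$ and $j<j(k)$;
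\item[(c)] state $(k+1,D)$, if $i\le d_j$ and $j=j(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Models only increase, so (I2) needs to be checked only in case (c).

In an iteration that is not active, the argument passed to $W$ has $\chi=0$. Indeed, slots that are not called receive the argument $0$, and no call changes $\chi$ from $0$ to another value. The function $\hat W$ does not depend on $\chi$ for $\chi<\frac12$, so the new cut does not depend on $\chi$. Being a minorant of $W$, it is nonpositive at every address for $x\in X$ and $y\ge0$, by the choice of $\Omega_0$. Hence (I1) is preserved.

Now consider an active iteration, with trial point $(x,y)$. Since $x\in I_k$ and the models are prepared, $\hat W=W$ near the argument of $W$. Put
\[
v=\sigma_j(x)\in[0,\tilde S_j(x)],\qquad s=\tilde g_k(x)-y .
\]
The second and third terms of \eqref{eq:W} equal $\tilde S_j(x)\in[1,\bar S]$ and $\Psi(s)-\theta_j$.

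\emph{Step 1: the choice of $y$.} Every timer cut has slope at most $-1$ in $y$, and $\eps<1$. So the leaf chooses the least $y\ge0$ at which all timer cuts are at most $v$. Equivalently, it chooses $s$ as large as possible. By \eqref{eq:sizes}, neither the constraint $y\ge0$ nor a timer cut with $k'<k$ excludes any $s\le D$. The remaining conditions are
\begin{equation}\label{eq:timer}
\psi_{i'}(s)\le\theta_j+v\qquad(i\le i'<D).
\end{equation}
We will use the estimate
\begin{equation}\label{eq:margin}
\Psi(d_j+1)-\theta_j=2^{d_j}-\tfrac12>7\bar S .
\end{equation}

\emph{Step 2: the case $i>d_j$.} If $i=D$, then $s\ge D$. So $\Psi=\psi_{D-1}$ near $s$, and $\Psi(s)-\theta_j>\bar S$.

Let $i<D$. Then $\psi_i(i-1)=-i-1<0$, and $\psi_i(i)=\Psi(i)>\theta_j+v$ by \eqref{eq:margin}. Also, $\psi_{i'}\le\psi_i$ on $(-\infty,i]$ for $i'\ge i$. By \eqref{eq:timer}, we obtain $s\in(i-1,i)$ and $\psi_i(s)=\theta_j+v$. Thus $(2^{i+1}-1)(i-s)=\Psi(i)-\theta_j-v>6\bar S$, and
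\[
\Psi(s)-\theta_j\ge\Psi(s)-\psi_i(s)=2^i(i-s)>3\bar S .
\]
In both situations, the third term of \eqref{eq:W} is the strict maximum and is affine near the trial point. So the supporting function is unique, and it is stored by (R2). At each active leaf, with address $j'$, it equals $\psi_{i-1}(\tilde g_k(x)-y)-\theta_{j'}$. This proves (a).

\emph{Step 3: the case $i\le d_j$.} Now \eqref{eq:timer} and \eqref{eq:margin} give $s\in[\mu_j,d_j+1)$ and $\Psi(s)-\theta_j=v$. Near the trial point, the third term of \eqref{eq:W} is the timer cut $(k,d_j)$, which already belongs to $\mathcal J$. The second term is locally an affine function $\ell$. At the active leaf with address $j$, it equals $\tilde S_{j,k}$. At an active leaf with address $j'\ne j$, convexity gives
\[
\ell\le\tilde S_{j'}+\psi_{d_j}(\mu_{j'})-\Psi(\mu_{j'})\le\bar S-2^{\Delta-1}<0\quad\text{on }X .
\]
For the middle inequality, note that $\Psi(\mu_{j'})-\psi_{d_j}(\mu_{j'})$ is a sum of nonnegative terms, and that the term of index $\max\{d_j,d_{j'}\}$ is at least $2^{\Delta-1}$.

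If $v<\tilde S_j(x)$, the supporting function is $\ell$, and it is stored. If $v=\tilde S_j(x)$, then $\tilde S_{j,k}$ is already one of the pieces of $\sigma_j$, because $v>0$ and $x$ is interior to $I_k$. Any new cut is then a convex combination of $\ell$ and the timer cut $(k,d_j)$, and changes none of the functions $\ul W_{j'}$ on $X\times\R_+$. In either situation, the only effect is to replace $\sigma_j$ by $\max\{\sigma_j,\tilde S_{j,k}\}$.

For $j\le j(k)$, Lemma~\ref{lem:counter}(b) and \eqref{eq:close} show that the new $\sigma_j$ is within $\eps$ of $S_j^{k+1}$. Since $S_{j'}^{k+1}=S_{j'}^k$ for $j'\ne j(k)$, this proves (b). In case (c), it proves (I1) for the state $(k+1,D)$.

\emph{Step 4: property (I2) in case (c).} For vertices off the sampled path, $\Lambda^{k+1}_\nu=\Lambda^k_\nu$. For vertices $\nu$ on the path, we use induction on the height $e$. The call of $\nu$ is tight, so after the update we have, at the trial point,
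\[
\ul G_\nu(x)\ge\Lambda_\nu^{k+1}(x)-2\delta_{e-1}.
\]
For $e=0$ this follows from $\ul W_j\ge\sigma_j$. For $e\ge1$ it follows from (I2), with $k+1$, for the two children.

Let $\ell_\nu$ be an affine piece of $\ul G_\nu$ that attains this value. By \eqref{eq:above} and Lemma~\ref{lem:counter}(c), both applied with $k+1$, we have $\ell_\nu-\Lambda_\nu^{k+1}\le\delta_{-1}$ at the points $x\pm\frac14$. The slope of this affine function is therefore at most $12\delta_{e-1}$ in absolute value. Hence, on $X$,
\[
\ul G_\nu-\Lambda_\nu^{k+1}\ge\ell_\nu-\Lambda_\nu^{k+1}\ge-\big(2+12(\Theta^n+1)\big)\delta_{e-1}\ge-\delta_e .\qedhere
\]
\end{proof}

\subsection{The Doubly Exponential Bound}

We are now ready to state the main result of this section.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $n=2^r$ with $r\ge2$, and in each of the cases (A) and (B), there is a problem \eqref{eq:DP} satisfying Assumption~\ref{ass} with $v^*>0$ and
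\begin{itemize}
\item at most $Cr$ stages, with seven equiprobable scenarios at each stage after the first,
\item at most $C$ variables and constraints per stage, and
\item rational coefficients of at most $n^C$ bits,
\end{itemize}
such that the following holds with probability at least $1-1/n$ over the sampled scenarios. For every choice of optimal primal and dual solutions in Algorithm 1,
\[
\ul v^i\le2^{-n}v^*\qquad\text{for all }i\le2^n .
\]
\end{theorem}

\begin{proof}
Take the problem that Lemma~\ref{lem:compile} associates with the network of Section 4.4, and assume (E1) and (E2). We show by induction over the first $2^n$ iterations that Lemma~\ref{lem:step} describes each of them. Let \emph{phase $k$} consist of the iterations that start in a state $(k,\cdot)$.

A phase starts with $i=D$, and an active iteration lowers $i$ by at most one. So a finished phase contains at least $D-d_0\ge\Delta$ active iterations. In particular, $k\le2^n/\Delta<2^{n-1}$ throughout.

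Next we check that the models are prepared. During phase $k$ the root chooses $x\in I_k$. In complete iterations $Z$ is called tightly, and when it is visited it calls the shared slots tightly. Thus a round within the phase is a sweep for both shared slots of $\Psi$ and every cell $(\iota,\iota+1)$ with $0\le\iota<D$. It is also a sweep for the shared slots of $P^+_m$ and the cells containing $z^S_j(I_k+\gamma)$ and $z^g(I_k+\gamma)$, for every $j$ and every $\gamma\in\{0,\gamma_0,\dots,\gamma_{n-1}\}$. We have $I_{k+1}=I_k+\gamma_{j(k)}$. So, by Lemma~\ref{lem:learn}, a training period within phase $k$ prepares the models for both $k$ and $k+1$. By (E1), the models are prepared for $0$ before the first active iteration. By (E2), every finished phase $k$ contains a training period, so the models are prepared for $k+1$ when phase $k+1$ begins.

It remains to exclude an active iteration of phase $k$ with $j>j(k)$ and $i\le d_j$. Since $d_j\le d_{j(k)}-\Delta$, it would be preceded, within the phase, by $\Delta$ consecutive active iterations that start with a timer value of at most $d_{j(k)}$. By (E2), one of them has address $j(k)$. That iteration ends the phase by Lemma~\ref{lem:step}(c), which is a contradiction. The induction is complete.

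Lemma~\ref{lem:root} now gives
\[
\ul v^i\le\omega_{2^{n-1}-1}+\tfrac1{32}\le2\Theta^{n-2}\qquad(i\le2^n).
\]
To estimate $v^*$, let $k=2^{n-1}$, so that $\omega_k=\Theta^{n-1}$. At the active leaf with address $j$, we have $G_R\ge\tilde S_j\ge\Lambda^k_j-\eps$ on $X$. At the other leaves, $G_R\ge0$. By Lemma~\ref{lem:counter}(a), the objective of \eqref{eq:root} is at least $x+(B-k)(\omega_k-x)-n\eps\ge\omega_k-n\eps$ for $0\le x\le\omega_k$. For larger $x$ it is at least $x$. Hence $v^*\ge\Theta^{n-1}/2$, and $\ul v^i\le4v^*/\Theta=2^{-n}v^*$.
\end{proof}

Combining the two theorems, we obtain the worst case.

\begin{corollary}\label{cor:sharp}
Fix a sufficiently large constant $C$, and consider the $T$-stage problems satisfying Assumption~\ref{ass} with $n_t,K_t,J_t,|\mathcal S_t|\le C$ and $p\ge1/C$. For every solver, the supremum of $\E[\ul\tau]$ over these problems is $2^{2^{\Theta(T)}}$. Under lexicographic tie-breaking, the same holds for $\E[\tau]$. Moreover, there are a constant $c>0$ and problems in this class, with deterministic equivalents of arbitrarily large encoding length $\mathcal L$, for which $\E[\ul\tau]\ge2^{\mathcal L^c}$ for every solver.
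\end{corollary}

\begin{proof}
The upper estimates follow from Theorem~\ref{thm:upper}, since $N\le C^T$ and $\bar n$ is bounded. For the lower estimates, apply Theorem~\ref{thm:lower} in case (A) with $r=\lfloor c'T\rfloor$ for a small constant $c'>0$, and choose $R_1$ so that there are exactly $T$ stages. Then $\E[\tau]\ge\E[\ul\tau]\ge2^{n-1}$. The deterministic equivalent has at most $7^T=n^{O(1)}$ nodes and coefficients of $n^{O(1)}$ bits, so $\mathcal L=n^{O(1)}$.
\end{proof}

\section{Concluding remarks}

We have made the finite convergence theorem for DR-MARSRM quantitative, and shown that its doubly exponential dependence on the horizon cannot be improved by any rule for choosing among optimal solutions. There is no conflict with the polynomial estimates of \cite{Lan22,ZS22,ZS20,Lec26}. Those estimates involve Lipschitz constants and diameters, which are doubly exponential in $T$ in our instances.

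Several questions remain open. Our coefficients have exponentially many bits in $T$, and we have not shown that the bound persists for bounded integer data. The constants in the top exponents of the two bounds do not match. The hard instances concern the multi-cut method, and for general risk measures their analysis uses screening. It would be interesting to know whether the single-cut method has the same worst case.

\end{document}
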